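\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{mdef}[thm]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\PX}{\mathbb{P}}
\newcommand{\relu}{\mathsf{ReLU}}
\newcommand{\Inv}{\mathsf{Inv}}
\newcommand{\eps}{\epsilon}
\newcommand{\xs}{x_\star}
\newcommand{\ys}{y_\star}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

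\title{Signal Recovery\\ with Non-Gaussian Generative Network Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider compressed sensing of signals in the range of a random ReLU network with latent dimension $k$, depth $d$, and possibly contractive layers. Existing guarantees for efficient recovery in this model assume Gaussian weights. The concentration conditions behind them, the WDC and the R2WDC, are false at every width for weights as simple as random signs. We remove the Gaussian assumption. For centered i.i.d.\ weights with a finite moment of order greater than four, we prove a dichotomy. If the law satisfies an elementary balance condition, as every symmetric or atomless law does, then every latent code can be recovered in polynomial time, at widths linear in $k$. Otherwise, for $k\ge2$, the network is almost surely not injective. The algorithm needs $O(k\log\prod_i(en_i/k))$ sub-Gaussian measurements, where $n_i$ are the widths, with no further factor of the depth. Its error bound for the signal holds at every noise level. These results follow from a more general theorem in which the first layer may be deterministic and each later layer may carry a small arbitrary perturbation.
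\end{abstract}

\section{Introduction}

In compressed sensing one observes
\[
b=A\ys+\eta,
\]
where $A\in\R^{m\times n}$ is known, $m<n$, and $\eta$ is noise, and one wants to reconstruct $\ys\in\R^n$. This requires a model for the signal. Bora et al.~\cite{bora} proposed to assume that $\ys=G(\xs)$ for a known generative network $G:\R^k\to\R^n$, and to minimize
\[
f(x)=\tfrac12\|b-AG(x)\|^2 .
\]
We consider networks
\begin{equation}\label{eq:G}
G(x)=\relu(W_d\cdots\relu(W_1x)),\qquad W_i\in\R^{n_i\times n_{i-1}},\quad n_0=k,\quad n_d=n,
\end{equation}
with $d\ge2$ and all $n_i\ge k$. The logarithm of the number of linear pieces of the first $i$ layers is at most
\[
\K_i:=k\log\prod_{j=1}^i\frac{en_j}{k}.
\]
For this reason $O(\K_d)$ random measurements determine $\ys$ \cite{bora,plugin}. Finding $\ys$ efficiently is a separate problem, because $f$ is not convex.

Hand and Voroninski \cite{hv} described the landscape of $f$ for expansive networks with Gaussian weights. Their tool was the \emph{Weight Distribution Condition} (WDC). Huang et al.~\cite{huang} used it to prove that a subgradient method converges, and Daskalakis et al.~\cite{drz} reduced the expansion that it requires. Joshi et al.~\cite{plugin,plugincs} allowed contractive Gaussian layers, with widths and sample size exponential in $d$.

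The closest work to ours is by Cocola \cite{cocola}, who replaced the WDC by a \emph{Range Restricted} version, the R2WDC. Theorem 5.4 of \cite{cocola} gives efficient recovery for Gaussian weights and measurements when $n_1\ge C_\eps k$, $n_i\ge C_\eps\K_{i-1}$ and $m\ge C_\eps\K_d$. Here $C_\eps$ is polynomial in $1/\eps$ and $\eps=O(d^{-90})$. The effective noise must be $O(d^{-42})$ relative to the signal. More recently, Matzberger and Prochno \cite{mp} determined the effect of depth on the optimal inversion error, without computational constraints, and Xie \cite{xie} identified the injectivity threshold of a single layer. Both papers concern Gaussian weights. The inversion results of \cite{aberdam} make no distributional assumption, but rely on sparsity conditions on the hidden layers.

Going beyond Gaussian weights is posed as an open direction in \cite[Section 5]{cocola}. It cannot be done by verifying the R2WDC for more laws. Suppose that the entries of $W_1$ are scaled random signs. Every neuron that is active at $x=e_1+e_2$ has equal first and second weights, so the active neurons all annihilate $e_1-e_2$. The WDC and the R2WDC require the active neurons to form a scaled near-isometry. Both conditions therefore fail, however wide the network is.

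\subsection{Our contributions}

Let $\xi$ have mean zero and variance one, and let $\xi'$ be an independent copy. We call $\xi$ \emph{balanced} if
\begin{equation}\label{eq:bal}
\PX(\xi+\xi'\ge0,\ \xi\ne\xi')>0\qquad\text{and}\qquad\PX(\xi+\xi'\le0,\ \xi\ne\xi')>0 .
\end{equation}
Every symmetric law and every atomless law is balanced. An asymmetric two-point law is not.

\begin{thm}[Informal version of Theorem \ref{thm:iid}]\label{thm:informal}
Let the entries of the matrices $W_i$ be independent copies of $\sqrt{2/n_i}\,\xi$, where $\EX|\xi|^{4+\beta}<\infty$ for some $\beta>0$. Let $\sqrt m A$ have independent isotropic sub-Gaussian rows. Suppose that
\begin{enumerate}
\item $n_i\ge\mathrm{poly}(d)\cdot\K_i$ for all $i$;
\item $m\ge C\,\K_d$, where $C$ does not depend on the depth.
\end{enumerate}
If $\xi$ is balanced, then with high probability Algorithm 1 recovers every $\ys=G(\xs)$ in polynomial time, up to an error $O(\sqrt{\K_d/m}\,\|\eta\|)$. When this error is below $c\|\xs\|/d$, it recovers $\xs$ to the same accuracy. If $\xi$ is not balanced and $k\ge2$, no algorithm recovers every $\xs$, even from $\ys$ itself.
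\end{thm}

For sub-Gaussian $\xi$ the factor $\mathrm{poly}(d)$ is $O(d^8\log^4d)$, and the layers may contract by arbitrary ratios. For heavier tails this factor is also polynomial in the largest contraction ratio and in the inverse failure probability.

The main advance over \cite{cocola} is the class of weights, which now includes binary, quantized, skewed and power-law distributions. For all of these, the polynomial in $d^{90}$ in the sample size becomes a constant, and the bound on the signal error needs no restriction on the noise level. Our algorithm differs from the one analyzed in \cite{cocola,huang}.

Theorem \ref{thm:informal} follows from a statement that requires neither identical distributions nor full independence.

\begin{thm}[Informal version of Theorem \ref{thm:main}]
The same recovery guarantees hold if the first layer is any bi-Lipschitz layer with short rows, and each later layer is the sum of a fresh matrix with independent sub-Gaussian entries and an arbitrary matrix of norm at most $c\,d^{-7}$.
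\end{thm}

The proof rests on the fact that, although the R2WDC can fail at the first layer, it is universal from the second layer on. Every relevant vector entering those layers is spread over many coordinates. This property reproduces itself at each layer without loss, and it yields a uniform, quantitative central limit theorem. Tsuchida et al.~\cite{tsuchida} earlier proved asymptotic universality of the ReLU kernel at a fixed pair of spread-out inputs.

To use this fact we need an algorithm that asks nothing Gaussian of the first layer. We omit that layer's activation mask during backpropagation, an idea taken from GLM-tron \cite{glmtron} and PLUGIn \cite{plugin}. For the other layers we average Jacobians over perturbations of the first hidden vector. Such smoothing is known to reduce sample complexity in single-index models \cite{damian}. We smooth in the hidden space, where the network sees only angles, and not in the latent space, where its behavior depends on the law of the weights.

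\subsection{Organization of the paper}

Section \ref{sec:prelim} fixes notation, and Section \ref{sec:alg} states the problem and the algorithm. Section \ref{sec:det} gives a recovery theorem under deterministic conditions. Section \ref{sec:rand} verifies these conditions in the random models and states the main theorems. The remaining proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

Norms are Euclidean for vectors and spectral for matrices. We write $\hat r=r/\|r\|$. The sub-Gaussian norm of a random variable or vector is defined as in \cite{vershynin}. Our weights have variance $2/n_i$. The choice $1/n_i$ made in \cite{cocola} only multiplies $G$ by $2^{-d/2}$.

Let $G_i$ be the network formed by the first $i$ layers, and set
\[
F(x):=G_1(x),\qquad P(x):=W_1^TF(x).
\]
For a matrix $W$, let $W_{+,r}=\diag(Wr>0)W$. We regard the layers after the first as a network on $\R^{n_1}$. Put $H_1(u)=u$ and $\Lambda_{1,u}=I$, and for $i\ge2$ put
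\[
H_i(u)=\relu(W_iH_{i-1}(u)),\qquad \Lambda_{i,u}=(W_i)_{+,H_{i-1}(u)}\,\Lambda_{i-1,u}.
\]
Thus $G_i=H_i\circ F$ and $H_i(u)=\Lambda_{i,u}u$. We abbreviate $\Lambda_u=\Lambda_{d,u}$.

For nonzero $r,s$ at angle $\theta$ and a standard Gaussian vector $Z$, we have \cite{hv}
\begin{equation}\label{eq:Q}
Q_{r,s}:=2\,\EX\big[\ind_{\ip Zr>0}\ind_{\ip Zs>0}ZZ^T\big]=\Big(1-\frac\theta\pi\Big)I+\frac{\sin\theta}{\pi}M_{\hat r\leftrightarrow\hat s}.
\end{equation}
The symmetric matrix $M_{\hat r\leftrightarrow\hat s}$ has norm one, exchanges $\hat r$ and $\hat s$, and vanishes on $\spn\{r,s\}^\perp$. In particular $Q_{r,r}=I$. If $r$ or $s$ is zero we set $Q_{r,s}=0$.

\section{Problem statement and recovery algorithm}\label{sec:alg}

\begin{tcolorbox}
\textbf{Given:} a network $G$ as in \eqref{eq:G}, a matrix $A$, and $b=AG(\xs)+\eta$.\\
\textbf{Estimate:} the signal $\ys=G(\xs)$ and the latent code $\xs$.
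\end{tcolorbox}

For $\rho\ge1$, we say that the first layer is \emph{$\rho$-stable} if
\[
\|W_1\|\le\rho\qquad\text{and}\qquad\|F(x)-F(y)\|\ge\|x-y\|/\rho\quad\text{for all }x,y\in\R^k.
\]
Since $\relu$ is increasing and $1$-Lipschitz, $\ip{P(x)-P(y)}{x-y}\ge\|F(x)-F(y)\|^2$. For a $\rho$-stable layer this gives
\begin{equation}\label{eq:contr}
\big\|x-y-\rho^{-2}(P(x)-P(y))\big\|^2\le\|x-y\|^2-\rho^{-2}\|F(x)-F(y)\|^2\le(1-\rho^{-4})\|x-y\|^2 .
\end{equation}
So $x\mapsto x+\rho^{-2}(p-P(x))$ is a contraction for every $p$, and $P$ is a bijection. Both $P$ and $P^{-1}$ are positively homogeneous and $\rho^2$-Lipschitz.

The algorithm has one tuning constant $\gamma=\gamma(\rho)\in(0,1)$. Set
\[
\eps=\gamma^3/d^4,\qquad J=d^3,\qquad\phi_t=(1-\gamma^2)^t,\qquad T=\min\{t:\phi_t<\gamma/d\}.
\]
Let $\Gamma$ be the set of nonzero points of $(\eps/\sqrt k)\mathbb Z^k$ of norm at most $5\rho^2$. For $1\le\|p\|\le4$, let $\Inv(p)$ be a point of $\Gamma$ within $\eps$ of $P^{-1}(p)$. It is computed by $O_\rho(\log d)$ steps of the contraction above, followed by rounding.

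The algorithm also uses unit vectors $h_1,\dots,h_J\in\R^{n_1}$, which we call \emph{dithers}. Define
\begin{gather*}
B(x,\phi)=\frac1J\sum_{j=1}^J\Lambda_{F(x)+\phi h_j}W_1,\qquad
\lambda(x)=\frac{\max\{0,\ip b{AG(x)}\}}{\|AG(x)\|^2},\\
\tilde y(x)=\lambda(x)G(x)+A^T\big(b-\lambda(x)AG(x)\big).
\end{gather*}
Here $\lambda(x)$ is the scale at which $G(x)$ best fits the data, and $\tilde y(x)$ is a proxy for $\ys$.

\begin{tcolorbox}[title={Algorithm 1: Dithered descent with $L$ refinement steps}]
\begin{enumerate}
\item \emph{Initialization.} Fix any $x^\circ\in\Gamma$. Set
\[
z^\circ=\lambda(x^\circ)x^\circ,\quad q=B(0,1)^T\tilde y(x^\circ),\quad\sigma=d^3\|q\|,\quad\hat q=q/\|q\|,\quad x_0=\Inv(\hat q).
\]
\item \emph{Annealing.} For $t=0,\dots,T-1$, set $p_t=P(x_t)/\ip{P(x_t)}{\hat q}$, $q_t=B(x_t,\phi_t)^T\tilde y(x_t)$, and
\[
x_{t+1}=\Inv\Big(p_t+\frac{\gamma(1+d\phi_t)^3}{\sigma}\big(q_t-\ip{q_t}{\hat q}p_t\big)\Big).
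\]
\item \emph{Refinement.} Set $z_0=\lambda(x_T)x_T$. For $\ell=0,\dots,L-1$, set
\[
z_{\ell+1}=z_\ell+\rho^{-2}W_1^T\Lambda_{F(z_\ell)}^TA^T\big(b-AG(z_\ell)\big).
\]
\item Let $\tilde x$ be whichever of $z_L,z^\circ$ has the smaller value of $f$. Return $G(\tilde x)$ and $z_L$.
\end{enumerate}
\end{tcolorbox}

Every argument $p$ of $\Inv$ satisfies $\ip p{\hat q}=1$, so $\|p\|\ge1$. If $\|p\|>4$, or if a denominator vanishes, the algorithm stops early with $\tilde x=z^\circ$. The total cost is $O_\rho(d^3\log d+L)$ forward and backward passes through the network and multiplications by $A$ and $A^T$.

\section{Recovery guarantees under deterministic conditions}\label{sec:det}

As in \cite{hv,huang,cocola}, we first isolate deterministic conditions that imply recovery. The first says that the dithers are nearly orthogonal to everything produced by the first layer.

\begin{mdef}
The dithers are \textbf{$\eps$-incoherent} if $|\ip{h_j}v|\le\eps\|v\|$ for every $j$ and every $v\in\range(W_1)\cup\range(F)\cup\{h_l:l\ne j\}$.
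\end{mdef}

The second is the R2WDC of \cite{cocola}, with the first layer exempted and dithered inputs included. Let
\begin{align*}
\U&=\{F(x)+th_j:\ x\in\R^k,\ t\ge0,\ j\le J\}\setminus\{0\},\\
\V_i&=H_i(\U)\ \cup\ \{\Lambda_{i,u}W_1\zeta:\ u\in\U,\ \zeta\in\R^k\}\ \cup\ \{G_i(x)-G_i(y):\ x,y\in\R^k\}.
\end{align*}
These sets are closed under multiplication by positive scalars.

\begin{mdef}
The network satisfies the \textbf{inner R2WDC} with constant $\eps$ if for $i=2,\dots,d$, all $r,s\in H_{i-1}(\U)$ and all $v,v'\in\V_{i-1}$,
\begin{equation}\label{eq:inner}
\big|\ip{(W_i)_{+,r}v}{(W_i)_{+,s}v'}-\ip{Q_{r,s}v}{v'}\big|\le\eps\|v\|\|v'\|.
\end{equation}
\end{mdef}

The third is the Range Restricted Isometry Condition of \cite{hv}, stated for a general set.

\begin{mdef}
The matrix $A$ satisfies the \textbf{RRIC} on $\cS\subset\R^n$ with constant $\delta$ if $|\ip{(A^TA-I)v}{v'}|\le\delta\|v\|\|v'\|$ for all $v,v'\in\cS$.
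\end{mdef}

We apply it to a small set $\cS'$ and to a larger set $\cS$:
\begin{align*}
\cS'&=\bigcup_{x\in\Gamma\cup\{0\},\ t<T}\range B(x,\phi_t)\ \cup\bigcup_{x,y\in\Gamma}\spn\{G(x),G(y)\},\\
\cS&=\cS'\ \cup\bigcup_{x\in\R^k}\range(\Lambda_{F(x)}W_1)\ \cup\bigcup_{x,y\in\R^k}\spn\{G(x),G(y)\}.
\end{align*}

\begin{thm}\label{thm:det}
For each $\rho\ge1$ there are $\gamma,c\in(0,1)$ and $C>0$ with the following property. Suppose that the first layer is $\rho$-stable, the dithers are $\eps$-incoherent, and the inner R2WDC holds with constant $\eps=\gamma^3/d^4$. Suppose also that
\begin{equation}\label{eq:meas}
\begin{gathered}
A\text{ satisfies the RRIC on }\cS\text{ with constant }\gamma,\text{ and on }\cS'\text{ with constant }\gamma/\sqrt d,\\
|\ip\eta{Av}|\le\nu\|v\|\ \text{ on }\cS,\qquad|\ip\eta{Av}|\le\nu\|v\|/\sqrt d\ \text{ on }\cS'.
\end{gathered}
\end{equation}
Then for every $\xs\in\R^k$ and $L\ge0$,
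\[
\|G(\tilde x)-\ys\|\le C(1-c)^L\|\xs\|+C\nu.
\]
If $\nu<\gamma^2\|\xs\|/d$, the algorithm does not stop early, and $\|z_L-\xs\|$ obeys the same bound.
\end{thm}

\subsection{Global convergence via the inner R2WDC}

We outline the argument here and give the proof in Appendix \ref{app:det}. Suppose that the direction of $x$ is within $\phi$ of that of $\xs$. In directions orthogonal to $P(x)$, the inner R2WDC gives
\[
B(x,\phi)^T\ys\approx\alpha P(\xs),\qquad\text{with $\alpha$ of order }(1+d\phi)^{-3}.
\]
The first layer enters only through $P$, which is known and invertible. This is why its distribution does not matter.

On the same directions, averaging reduces the norm of $B(x,\phi)$ to order $(1+d\phi)^{-3/2}$. The residual $\ys-\lambda(x)G(x)$ has norm at most of order $\phi/(1+d\phi)$. An RRIC constant of $\gamma/\sqrt d$ therefore keeps the error below the useful signal, which has size $\alpha\phi$. This accuracy is needed only on $\cS'$, a union of $d^{O(k)}$ subspaces, so it costs $O(kd\log d)$ measurements. Once $\phi$ is below $\gamma/d$, constant accuracy on $\cS$ suffices.

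\section{Recovery guarantees under probabilistic assumptions}\label{sec:rand}

From now on the dithers are independent, uniform on $\{\pm n_1^{-1/2}\}^{n_1}$, and independent of the network. Fix $\rho,\kappa,\kappa_A\ge1$, and take $\gamma$ from Theorem \ref{thm:det}. Below, $C_A$ is sufficiently large in terms of $\rho$ and $\kappa_A$. The constants $C_B$ and $1/c_B$ are sufficiently large in terms of $\rho$ alone.

\paragraph{Assumptions A.}
\begin{enumerate}
\item[A.1] $A$ is independent of the triple formed by the network, the dithers and $\eta$.
\item[A.2] The rows of $\sqrt mA$ are independent, centered and isotropic, with sub-Gaussian norm at most $\kappa_A$.
\item[A.3] $m\ge C_A\K_d$.
\end{enumerate}

\paragraph{Assumptions B.} Each weight matrix has the form $W_i=W_i'+E_i$ with $\|E_i\|\le c_Bd^{-7}$, and:
\begin{enumerate}
\item[B.1] $W_1$ is deterministic and $\rho$-stable, and each row of $W_1'$ has norm at most $\kappa\sqrt{\K_1/n_1}$.
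\item[B.2] For $i\ge2$, $W_i'$ is independent of $(W_1,\dots,W_{i-1})$. The entries of $\sqrt{n_i/2}\,W_i'$ are independent, with mean zero, variance one and sub-Gaussian norm at most $\kappa$.
\item[B.3] $n_i\ge C_B\,\kappa^8d^8(\log d)^4\,\K_i$ for $i=1,\dots,d$.
\end{enumerate}
The entries in B.2 need not be symmetric, balanced or identically distributed. The matrix $E_i$ may depend arbitrarily on $W_i'$ and on the earlier layers. Condition B.3 implies $n_i\ge d^8k$, so
\begin{equation}\label{eq:Klow}
\K_i\ge8ik\log d.
\end{equation}

\begin{lemma}\label{lem:A}
Under Assumptions A and B.3, with probability at least $1-4d^{-8k}$, condition \eqref{eq:meas} holds with $\nu=C\sqrt{\K_d/m}\,\|\eta\|$. Here $C$ depends only on $\rho$ and $\kappa_A$.
\end{lemma}

The next lemma is the universality statement.

\begin{lemma}\label{lem:univ}
Under Assumptions B, with probability at least $1-2de^{-\K_1}$, the dithers are $\eps$-incoherent and the inner R2WDC holds with constant $\eps=\gamma^3/d^4$.
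\end{lemma}

\begin{thm}\label{thm:main}
Under Assumptions A and B, the following holds with probability at least $1-d^{-5k}$. For every $\xs\in\R^k$ and $L\ge0$, Algorithm 1 satisfies
\begin{equation}\label{eq:main}
\|G(\tilde x)-\ys\|\le C(1-c)^L\|\xs\|+C\sqrt{\K_d/m}\,\|\eta\|.
\end{equation}
If $\sqrt{\K_d/m}\,\|\eta\|<c\|\xs\|/d$, then $\|z_L-\xs\|$ obeys the same bound. The constants $c\in(0,1)$ and $C$ depend only on $\rho$ and $\kappa_A$.
\end{thm}

\begin{proof}
Apply Theorem \ref{thm:det} on the events of Lemmas \ref{lem:A} and \ref{lem:univ}. By \eqref{eq:Klow}, the failure probability is at most $(2d+4)d^{-8k}\le d^{-5k}$.
\end{proof}

The matrices $E_i$ can absorb heavy tails. Together with an analysis of the first layer, this gives the dichotomy for i.i.d.\ weights.

\begin{thm}\label{thm:iid}
Let $\EX\xi=0$, $\EX\xi^2=1$ and $\EX|\xi|^{4+\beta}<\infty$, where $\beta>0$. Let all weights be independent, those of $W_i$ being distributed as $\sqrt{2/n_i}\,\xi$.
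\begin{enumerate}
\item[(a)] Suppose that $\xi$ is balanced. There are $\rho$ and $C$, depending only on $\beta$ and the law of $\xi$, such that the following hold under Assumptions A.
\begin{enumerate}
\item[(i)] If $\xi$ is sub-Gaussian and $n_i\ge Cd^8(\log d)^4\K_i$ for all $i$, the conclusions of Theorem \ref{thm:main} hold with probability at least $1-d^{-k}$.
\item[(ii)] In general, let $R=\max\{1,\max_in_{i-1}/n_i\}$ and $\delta_0\in(0,1)$. If
\[
n_i\ge C\big(d^8\sqrt R/\delta_0\big)^{32/\beta}d^8(\log d)^4\,\K_i\qquad\text{for all }i,
\]
these conclusions hold with probability at least $1-d^{-k}-\delta_0$.
\end{enumerate}
\item[(b)] If $\xi$ is not balanced and $k\ge2$, then $G$ is almost surely not injective, for every choice of widths.
\end{enumerate}
\end{thm}

\begin{remark}
Let $N=C'kd^9(\log d)^5$ with $C'$ large, and choose any widths in $[N,2N]$, for instance decreasing ones. Then $\K_d\le kd\log(2eN/k)$, so the hypothesis of (i) holds and $m=O(kd\log d)$ measurements suffice. For fixed $\beta$ and $\delta_0$ the same is true in (ii), with a larger power of $d$ in $N$.
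\end{remark}

\begin{remark}
Theorem \ref{thm:det} also covers denoising. Take $A=I_n$ and noise of sub-Gaussian norm at most $\sigma_0$, independent of the network and the dithers. The proof of Lemma \ref{lem:A} gives \eqref{eq:meas} with $\nu=C\sigma_0\sqrt{\K_d}$.
\end{remark}

Several questions remain. We do not claim that the power of $d$ in B.3 is optimal, and we do not treat biases or laws with only four or fewer moments. Part (b) rules out recovery of the latent code, but leaves open efficient recovery of $\ys$ for unbalanced laws. Finally, B.2 does not let $E_i$ depend on later layers, as it would after training.

\appendix

\section{Roadmap and notation}

Appendix \ref{app:cons} derives consequences of the inner R2WDC, and Appendix \ref{app:det} uses them to prove Theorem \ref{thm:det}. Appendices \ref{app:univ} and \ref{app:A} prove Lemmas \ref{lem:univ} and \ref{lem:A}. Appendix \ref{app:iid} proves Theorem \ref{thm:iid}.

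We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The symbol $O(b)$ denotes a scalar or vector of norm at most $Cb$. In Appendices \ref{app:cons} and \ref{app:det}, constants depend only on $\rho$ and not on $\gamma$, and $\gamma$ is taken sufficiently small in terms of $\rho$. Inequalities such as $|v|\le|v'|$ between vectors are entrywise. We often use the bound $\angle(r,s)\le\pi\|r-s\|/\|r\|$.

\section{Consequences of the inner R2WDC}\label{app:cons}

In this appendix and the next we assume the hypotheses of Theorem \ref{thm:det}. The ideal angle map of \cite{hv} is
\[
g(\theta)=\arccos\frac{(\pi-\theta)\cos\theta+\sin\theta}{\pi}.
\]
The decay of its iterates is well known \cite{hv,hayou}. We need a version that is uniform in the initial angle.

\begin{lemma}\label{lem:g}
Let $\bar\theta_1=\theta\in(0,2\pi/3]$ and $\bar\theta_{i+1}=g(\bar\theta_i)$. Then, with absolute constants,
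\[
\bar\theta_i\asymp\frac{\theta}{1+i\theta},\qquad\prod_{i<d}\Big(1-\frac{\bar\theta_i}\pi\Big)\asymp(1+d\theta)^{-3}.
\]
\end{lemma}

\begin{proof}
From $\cos g(\theta)=\cos\theta+(\sin\theta-\theta\cos\theta)/\pi$ we get $0<g(\theta)<\theta$ and $g(\theta)=\theta-\theta^2/(3\pi)+O(\theta^3)$. So $1/g(\theta)-1/\theta$ extends to a positive continuous function on $[0,2\pi/3]$. Summing it along the iterates gives the first estimate, and hence $\sum_i\bar\theta_i^2\lesssim1$. The expansion also gives $\log(1-\theta/\pi)=3\log(g(\theta)/\theta)+O(\theta^2)$ on $(0,2\pi/3]$. Summing this shows that the product is $\asymp(\bar\theta_d/\theta)^3$.
\end{proof}

The next proposition refines the layer-by-layer recursions of \cite{hv,cocola}.

\begin{prop}\label{prop:global}
Let $u,u'\in\U$ and $\zeta\in\R^k$ be unit vectors. Put $r_i=H_i(u)$, $s_i=H_i(u')$, $\theta_i=\angle(r_i,s_i)$ and $\alpha_i=\prod_{j<i}(1-\theta_j/\pi)$. Put $w=W_1\zeta$, $w_i=\Lambda_{i,u}w$ and $w_i'=\Lambda_{i,u'}w$.
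\begin{enumerate}
\item[(a)] $\|r_i\|\asymp1$ and $\|w_i\|\lesssim1$ for all $i$.
\item[(b)] If $\theta_1\le2\pi/3$, then $\theta_d\lesssim\theta_1/(1+d\theta_1)+\gamma/d$.
\item[(c)] If $\theta_1\le2\pi/3$ and $\theta_1\asymp\phi$ with $\phi\in[\gamma/d,1]$, then $\alpha_d\asymp(1+d\phi)^{-3}$ and $\sin\theta_i\gtrsim\gamma/d$ for all $i$.
\item[(d)] If $|\ip wu|\lesssim\eps$, then $\ip{w_i}{s_i}=\alpha_i\ip w{u'}+O(d\eps)$ for all $i$.
\item[(e)] Under the hypothesis of (c), if $|\ip wu|+|\ip w{u'}|\lesssim\eps$, then $|\ip{w_d}{w_d'}|\lesssim(1+d\phi)^{-3}$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) By \eqref{eq:inner} with $r=s=r_i$, each layer multiplies $\|r_i\|^2$ and $\|w_i\|^2$ by factors in $[1-\eps,1+\eps]$.

(b), (c) By \eqref{eq:inner}, $|\cos\theta_{i+1}-\cos g(\theta_i)|\le2\eps/(1-\eps)\le3\eps$. The map $\cos\theta\mapsto\cos g(\theta)$ has derivative $1-\theta/\pi\in[0,1]$. Taking $\bar\theta_1=\theta_1$, we get $|\cos\theta_i-\cos\bar\theta_i|\le3d\eps$. All these angles lie in $[0,2\pi/3]$, because $r_i,s_i$ are nonnegative for $i\ge2$. Therefore
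\[
(\theta_i+\bar\theta_i)\,|\theta_i-\bar\theta_i|\lesssim d\eps.
\]
In particular $|\theta_d-\bar\theta_d|\lesssim\sqrt{d\eps}\le\gamma/d$, and (b) follows from Lemma \ref{lem:g}. In case (c), that lemma gives $\bar\theta_i\gtrsim\gamma/d$. Hence $|\theta_i-\bar\theta_i|\lesssim d^2\eps/\gamma=\gamma^2/d^2$. It follows that $\theta_i\gtrsim\gamma/d$ and $\alpha_d\asymp\prod_{i<d}(1-\bar\theta_i/\pi)$, which proves (c).

(d) Condition \eqref{eq:inner} gives $\ip{w_{i+1}}{r_{i+1}}=\ip{w_i}{r_i}+O(\eps)$, so $|\ip{w_i}{r_i}|\lesssim d\eps$. It also gives
\[
\ip{w_{i+1}}{s_{i+1}}=\Big(1-\frac{\theta_i}\pi\Big)\ip{w_i}{s_i}+\frac{\sin\theta_i}{\pi}\frac{\|s_i\|}{\|r_i\|}\ip{w_i}{r_i}+O(\eps).
\]
The last two terms are $O(d\eps\,\theta_i+\eps)$. Now iterate, and use the identity
\[
\sum_{j<i}\frac{\theta_j}{\pi}\prod_{j<l<i}\Big(1-\frac{\theta_l}\pi\Big)=1-\alpha_i\le1.
\]

(e) Apply (d) to the four ordered pairs formed from $u,u'$. Both $w_i$ and $w_i'$ then have inner product $O(d\eps)$ with both $r_i$ and $s_i$. Their projections on $\spn\{r_i,s_i\}$ thus have norm $O(d\eps/\sin\theta_i)$. By (c),
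\[
\sin\theta_i\,|\ip{M_{\hat r_i\leftrightarrow\hat s_i}w_i}{w_i'}|\lesssim d^2\eps^2/\sin\theta_i\lesssim d^3\eps^2/\gamma\le\eps.
\]
So $\ip{w_{i+1}}{w_{i+1}'}=(1-\theta_i/\pi)\ip{w_i}{w_i'}+O(\eps)$, and $\ip{w_d}{w_d'}=\alpha_d\|w\|^2+O(d\eps)$. Finally, $d\eps\le d^{-3}\lesssim(1+d\phi)^{-3}$.
\end{proof}

For nearby points we compare activation masks, following \cite{huang,cocola}.

\begin{prop}\label{prop:local}
The network $G$ is $2\rho$-Lipschitz. Moreover, there is $c_1=c_1(\rho)\in(0,1)$ such that if $x\ne0$ and $\|x-y\|\le c_1\|x\|/d$, then
\[
\big\|W_1^T\Lambda_{F(x)}^T(G(y)-G(x))-(P(y)-P(x))\big\|\lesssim d\Big(\eps+\frac{\|x-y\|}{\|x\|}\Big)\|x-y\|.
\]
\end{prop}

\begin{proof}
Take such $x,y$. Let $r_i=G_i(x)$, $s_i=G_i(y)$, $\Delta_i=s_i-r_i$ and $\theta_i=\angle(r_i,s_i)$. For fixed $1\le i<d$, write $W=W_{i+1}$, $D=\diag(Wr_i>0)$ and $D'=\diag(Ws_i>0)$. Since $\|I-Q_{r_i,s_i}\|\le\theta_i$, expanding the square and using \eqref{eq:inner} gives
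\begin{equation}\label{eq:mask}
\|(D-D')Wv\|^2\le(2\theta_i+4\eps)\|v\|^2\qquad(v\in\V_i).
\end{equation}
We have $|\Delta_{i+1}|\le|W\Delta_i|$, and $\Delta_{i+1}$ vanishes wherever both masks vanish. Hence
\[
\|\Delta_{i+1}\|^2\le\|DW\Delta_i\|^2+\|(D-D')W\Delta_i\|^2\le(1+2\theta_i+5\eps)\|\Delta_i\|^2.
\]
If $\|\Delta_j\|\le2\|\Delta_1\|$ for all $j\le i$, then $\theta_j\lesssim\|x-y\|/\|x\|\le c_1/d$ for these $j$. For small $c_1$ this gives $\|\Delta_{i+1}\|\le2\|\Delta_1\|$. By induction both bounds hold at every layer. In particular $\|G(y)-G(x)\|\le2\rho\|x-y\|$. Since $G$ is continuous and piecewise linear, this local bound implies the global one.

Next let $\|\zeta\|=1$ and $w_i=\Lambda_{i,F(x)}W_1\zeta$. We have
\[
\Delta_{i+1}=DW\Delta_i+(D'-D)Ws_i,\qquad|(D'-D)Ws_i|\le|(D'-D)W\Delta_i|.
\]
Taking the inner product with $w_{i+1}=DWw_i$, we obtain
\[
|\ip{w_{i+1}}{\Delta_{i+1}}-\ip{w_i}{\Delta_i}|\le\eps\|w_i\|\|\Delta_i\|+\|(D-D')Ww_i\|\,\|(D-D')W\Delta_i\|.
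\]
By \eqref{eq:mask}, the right side is $O((\eps+\theta_i)\|x-y\|)$. Sum over $i$, and note that $\ip{w_1}{\Delta_1}=\ip\zeta{P(y)-P(x)}$.
\end{proof}

\section{Proof of Theorem \ref{thm:det}}\label{app:det}

\paragraph{Step 1: fitting the scale.}
Let $x\ne0$ and $\lambda\ge0$. By Proposition \ref{prop:global}(a) and \eqref{eq:meas}, $\|AG(x)\|\asymp\|G(x)\|\asymp\|x\|$. Also
\[
\ip b{AG(x)}-\lambda\|AG(x)\|^2=\ip{A(\ys-\lambda G(x))+\eta}{AG(x)}.
\]
Taking a positive part cannot increase the distance to $\lambda$, so \eqref{eq:meas} yields
\begin{equation}\label{eq:scale}
|\lambda(x)-\lambda|\,\|G(x)\|\lesssim\|\ys-\lambda G(x)\|+\nu.
\end{equation}
Choose $\lambda G(x)$ to be the orthogonal projection of $\ys$ on the line through $G(x)$. Then $\lambda\ge0$, because both vectors are nonnegative, and
\begin{equation}\label{eq:resid}
\|\ys-\lambda(x)G(x)\|\lesssim\|\xs\|\,\angle(G(x),\ys)+\nu.
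\end{equation}
If $\xs=0$, the first term is absent. Angles between outputs of $F$ are at most $\pi/2$, so Proposition \ref{prop:global}(b) gives
\begin{equation}\label{eq:fallback}
\|\ys-G(z^\circ)\|\lesssim\|\xs\|/d+\nu.
\end{equation}

In Steps 2--4 we assume $\nu<\gamma^2\|\xs\|/d$. Multiplying $\xs,\eta,\nu$ by a positive number leaves the $x_t$ unchanged and multiplies the $z_\ell$ by that number. So we may assume $\|\xs\|=1$.

\paragraph{Step 2: the averaged backprojection.}
Let $\phi=\phi_t$ with $t<T$, and put $a=(1+d\phi)^{-3}$. Consider either of two situations:
\begin{itemize}
\item $\phi=1$, $x=0$ and $x'=x^\circ$;
\item $x=x'\in\Gamma$, $\|x\|\asymp1$ and $\angle(F(x),F(\xs))\lesssim\phi$.
\end{itemize}
We claim that there is $\alpha\asymp a$ such that
\begin{equation}\label{eq:key}
\big|\ip{B(x,\phi)^T\tilde y(x')-\alpha P(\xs)}{\zeta}\big|\lesssim\gamma\phi a\|\zeta\|\qquad\text{for all }\zeta\perp P(x).
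\end{equation}

Put $u_j=F(x)+\phi h_j$ and $u_\star=F(\xs)$. All these vectors have norm $\asymp1$. Consider the angle between $u_j$ and either $u_\star$ or $u_l$, $l\ne j$. It is $O(\phi)$, trivially in the first situation and by the triangle inequality in the second. It is at most $2\pi/3$, because the inner product is at least $-O(\eps)$. It is also $\gtrsim\phi$. Indeed, $\ip{\hat u_j}{h_j}\gtrsim\phi$, whereas $|\ip{\hat u_\star}{h_j}|$ and $|\ip{\hat u_l}{h_j}|$ are $O(\eps)$, and $\eps\le\gamma^2\phi$.

Let $\zeta\perp P(x)$ be a unit vector, and write $B=B(x,\phi)$. Since $\ip{W_1\zeta}{F(x)}=\ip\zeta{P(x)}=0$, incoherence gives $|\ip{W_1\zeta}{u_j}|\lesssim\eps$. Apply Proposition \ref{prop:global}(c),(d) to $(\hat u_j,\hat u_\star)$ and average over $j$. This gives
\begin{equation}\label{eq:signal}
\ip{B\zeta}{\ys}=\alpha\ip\zeta{P(\xs)}+O(d\eps),
\end{equation}
where $\alpha\asymp a$ does not depend on $\zeta$. Since $\phi a\ge\gamma/(8d^3)$ for $\phi\in[\gamma/d,1]$, the error here is $O(\gamma\phi a)$. Expanding $\|B\zeta\|^2$, and using part (a) on the diagonal and part (e) off it, we also get
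\begin{equation}\label{eq:Bnorm}
\|B\zeta\|^2\lesssim1/J+a\lesssim a.
\end{equation}

Let $v=\ys-\lambda(x')G(x')$, so that $\tilde y(x')-\ys=(A^TA-I)v+A^T\eta$. Put $\psi=\phi/(1+d\phi)\ge\gamma/(2d)$. Then $\nu\le2\gamma\psi$, and \eqref{eq:resid} and Proposition \ref{prop:global}(b) give $\|v\|\lesssim\psi$. Choose $x''\in\Gamma$ within $\eps$ of $\xs$, and split
\[
v=\big(G(x'')-\lambda(x')G(x')\big)+\big(\ys-G(x'')\big).
\]
The second term lies in $\cS$ and has norm at most $2\rho\eps\lesssim\psi/\sqrt d$. The first lies in $\cS'$ and has norm $O(\psi)$. Since $B\zeta\in\cS'$, \eqref{eq:meas} and \eqref{eq:Bnorm} give
\[
|\ip{B\zeta}{\tilde y(x')-\ys}|\lesssim\sqrt a\,\frac{\gamma\psi}{\sqrt d}=\gamma\phi a\sqrt{\frac{1+d\phi}{d}}\lesssim\gamma\phi a.
\]
With \eqref{eq:signal}, this proves \eqref{eq:key}.

\paragraph{Step 3: initialization and annealing.}
In the first situation $P(x)=0$, so \eqref{eq:key} says that $q=\alpha P(\xs)+O(\gamma d^{-3})$ with $\alpha\asymp d^{-3}$. Hence $\sigma\asymp1$ and $\mu:=\ip{P(\xs)}{\hat q}\asymp1$. The point $p_\star:=P(\xs)/\mu$ satisfies $\ip{p_\star}{\hat q}=1$ and $\|p_\star-\hat q\|\lesssim\gamma$.

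We record the effect of rounding. If $\ip p{\hat q}=1$, $\|p\|\le4$ and $x=\Inv(p)$, then $P(x)=p+O(\eps)$. Therefore
\begin{equation}\label{eq:round}
\|x\|\asymp1,\qquad\ip{P(x)}{\hat q}=1+O(\eps),\qquad P(x)/\ip{P(x)}{\hat q}=p+O(\eps).
\end{equation}

Define $p_T$ by the same formula as the other $p_t$. We prove by induction that $\|p_t-p_\star\|\le\phi_t$ for $t\le T$. The case $t=0$ follows from \eqref{eq:round}. Suppose that the bound holds at $t$. Applying $P^{-1}$ gives
\begin{equation}\label{eq:dir}
\|\lambda_tx_t-\xs\|\lesssim\phi_t,\qquad\text{where }\lambda_t:=\mu/\ip{P(x_t)}{\hat q}>0.
\end{equation}
So if $t<T$, the second situation of Step 2 applies to $x_t$. For a unit vector $\zeta$, the vector $\zeta'=\zeta-\ip{p_t}\zeta\hat q$ is orthogonal to $P(x_t)$ and has norm $O(1)$. By \eqref{eq:key},
\[
\big\langle q_t-\ip{q_t}{\hat q}p_t,\ \zeta\big\rangle=\ip{q_t}{\zeta'}=\alpha\mu\ip{p_\star-p_t}\zeta+O(\gamma\phi_ta).
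\]
Thus the argument $p$ of $\Inv$ in the update satisfies
\[
p-p_\star=\Big(1-\gamma\frac{\alpha\mu}{\sigma a}\Big)(p_t-p_\star)+O(\gamma^2\phi_t),\qquad\frac{\alpha\mu}{\sigma a}\asymp1.
\]
For small $\gamma$ this implies $\|p\|\le3$. By \eqref{eq:round} and $\eps\le\gamma^2\phi_t$,
\[
\|p_{t+1}-p_\star\|\le(1-c\gamma+C\gamma^2)\phi_t\le(1-\gamma^2)\phi_t=\phi_{t+1}.
\]
This completes the induction and shows that the algorithm does not stop early.

\paragraph{Step 4: refinement.}
By \eqref{eq:dir} at $t=T$ and the Lipschitz bound for $G$, we have $\|\ys-\lambda_TG(x_T)\|\lesssim\gamma/d$. Then \eqref{eq:scale} and \eqref{eq:dir} give $\|z_0-\xs\|\le C_1\gamma/d$ for some $C_1=C_1(\rho)\ge1$. If $\|z_\ell-\xs\|\le C_1\gamma/d$, Proposition \ref{prop:local} and \eqref{eq:meas} give
\[
W_1^T\Lambda_{F(z_\ell)}^TA^T(b-AG(z_\ell))=P(\xs)-P(z_\ell)+O(\gamma\|z_\ell-\xs\|+\nu).
\]
By \eqref{eq:contr}, for small $\gamma$,
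\[
\|z_{\ell+1}-\xs\|\le(1-c)\|z_\ell-\xs\|+C\nu.
\]
Since $\nu<\gamma^2/d$, the iterates remain within $C_1\gamma/d$ of $\xs$. Iterating proves the bound on $\|z_L-\xs\|$. As $G$ is Lipschitz, $\|G(z_L)-\ys\|$ obeys a bound of the same form.

\paragraph{Step 5: the output.}
Now let $\nu$ and $\xs$ be arbitrary. Suppose that $f(\tilde x)\le f(z)$, and put $v=G(\tilde x)-\ys$ and $v'=G(z)-\ys$. Both lie in $\cS$. Expanding $\|Av-\eta\|^2\le\|Av'-\eta\|^2$ gives
\[
(1-\gamma)\|v\|^2-2\nu\|v\|\le(1+\gamma)\|v'\|^2+2\nu\|v'\|,
\]
so $\|v\|\lesssim\|v'\|+\nu$. If $\nu<\gamma^2\|\xs\|/d$, take $z=z_L$ and use Step 4. Otherwise take $z=z^\circ$, for which \eqref{eq:fallback} gives $\|v'\|\lesssim\nu/\gamma^2$. Since $\gamma$ is now fixed in terms of $\rho$, the theorem follows.\qed

\section{Proof of Lemma \ref{lem:univ}}\label{app:univ}

We condition on one layer at a time, as in \cite{cocola}. The constants in the auxiliary lemmas below are absolute. The first is standard.

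\begin{lemma}\label{lem:std}
Let $\cE$ be a union of $N$ fixed subspaces of dimension at most $\ell$, where $\ell\ge1$, and let $t\ge\ell+\log N$. Each of the following holds with probability at least $1-e^{-t}$.
\begin{enumerate}
\item[(i)] If $X$ has sub-Gaussian norm at most $\kappa$, then $|\ip Xv|\le C\kappa\sqrt t\,\|v\|$ for all $v\in\cE$.
\item[(ii)] If $A$ satisfies A.2 and $m\ge t$, then $A$ satisfies the RRIC on $\cE$ with constant $C\kappa_A^2\sqrt{t/m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), take a union bound over $1/2$-nets of the unit spheres of the subspaces. For (ii), apply \cite[Theorem 4.6.1]{vershynin} to the sum of each pair of subspaces, and take a union bound.
\end{proof}

The next lemma extends the count in \cite{bora,plugin} to dithered inputs. It assumes no general position of the weights.

\begin{lemma}\label{lem:count}
Under B.3, $\V_i$ lies in a union of at most $e^{5\K_i}$ subspaces of dimension at most $2k$. These are determined by $W_1,\dots,W_i$ and the dithers, and their union also contains every $\spn\{G_i(x),G_i(y)\}$.
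\end{lemma}

\begin{proof}
Fix $j$, and consider the activation patterns of $(x,t)\mapsto H_i(F(x)+th_j)$. Given the patterns of the layers before $l$, the preactivations of layer $l$ are linear in $(x,t)\in\R^{k+1}$. By the Sauer--Shelah lemma they produce at most $(en_l/(k+1))^{k+1}$ patterns. So there are at most $e^{2\K_i}$ patterns in all. For each of them, $H_i(u)$ and $\Lambda_{i,u}W_1\zeta$ lie in fixed subspaces of dimension at most $k+1$ and $k$. For each pair of patterns with $t=0$, $\spn\{G_i(x),G_i(y)\}$ lies in a fixed subspace of dimension at most $2k$. The total is at most $2Je^{2\K_i}+e^{4\K_i}\le e^{5\K_i}$, by \eqref{eq:Klow}.
\end{proof}

\subsection{A uniform central limit theorem}

Call $v$ \emph{$(\tau,\omega)$-flat} if $v=v_1+v_2$ with $\|v_1\|_\infty\le\tau\|v\|$ and $\|v_2\|\le\omega\|v\|$. It suffices that $|v|\le|v_1|+|v_2|$ for such $v_1,v_2$, as one sees by clipping $v$ at level $\tau\|v\|$.

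For unit vectors $r,s,v,v'$ and possibly unbounded intervals $I,I'\subset\R$, consider the function
\begin{equation}\label{eq:test}
\Phi(x)=\ind_{\ip xr\in I}\,\ind_{\ip xs\in I'}\,\ip xv\ip x{v'}.
\end{equation}
The four vectors may be nearly dependent. We therefore use a normal approximation that needs no lower bound on the covariance.

\begin{thm}[Zaitsev {\cite[Theorem 1.1]{zaitsev}}, in dimension four]\label{thm:zaitsev}
Let $Y_1,\dots,Y_N$ be independent centered random vectors in $\R^4$, and let $\tau>0$. Suppose that for all $l$, all $y,y'\in\R^4$ and all integers $j\ge3$,
\[
\big|\EX\ip{Y_l}y^2\ip{Y_l}{y'}^{j-2}\big|\le\tfrac12\,j!\,\tau^{j-2}\|y'\|^{j-2}\,\EX\ip{Y_l}y^2.
\]
Then the Prokhorov distance between the law of $\sum_lY_l$ and the centered Gaussian law with the same covariance is at most $C\tau(1+|\log\tau|)$.
\end{thm}

\begin{lemma}\label{lem:clt}
Let $X$ have independent centered entries of variance one and sub-Gaussian norm at most $\kappa$, and let $Z$ be standard Gaussian. Let $0<\delta<1/4$. Suppose that $r,s,v,v'$ are $(\tau,\omega)$-flat, where
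\[
\tau\le\frac{c\,\delta}{\kappa^3\log^2(1/\delta)},\qquad\omega\le c\Big(\frac{\delta}{\log(1/\delta)}\Big)^{3/2},
\]
and $c$ is a small absolute constant. Then $|\EX\Phi(X)-\EX\Phi(Z)|\le\delta$.
\end{lemma}

\begin{proof}
Let $V$ be the matrix with rows $r,s,v,v'$. Write $V=V_1+V_2$, where the columns $y_l$ of $V_1$ have norm at most $2\tau$ and $\|V_2\|_F\le2\omega$. For $j\ge3$,
\[
\EX|X_l|^j\le(C\kappa\sqrt j)^j\le\tfrac12\,j!\,(C'\kappa^3)^{j-2}.
\]
So Theorem \ref{thm:zaitsev} applies to $V_1X=\sum_lX_ly_l$ with parameter $2C'\kappa^3\tau$. By Chebyshev's inequality, $VX$ and $V_1X$ are within Prokhorov distance $2\omega^{2/3}$, and so are $VZ$ and $V_1Z$. Thus $VX$ and $VZ$ are at Prokhorov distance less than $\delta':=c'\delta/\log(1/\delta)$, where $c'\to0$ as $c\to0$.

By Strassen's theorem \cite{strassen}, we can couple $S\sim VX$ and $S'\sim VZ$ so that $\PX(\|S-S'\|>\delta')\le\delta'$. Let $\Omega$ be the event that $\|S-S'\|\le\delta'$ and that $S_1',S_2'$ are farther than $\delta'$ from the endpoints of $I,I'$ respectively. Each $S_j'$ is standard normal, so $\PX(\Omega^c)\le C\delta'$.

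On $\Omega$, the indicators in \eqref{eq:test} agree for $S$ and $S'$, and $\EX|S_3S_4-S_3'S_4'|\ind_\Omega\le2\delta'$. On the complement, the Gaussian tail gives $\EX(S_j')^2\ind_{\Omega^c}\le C\delta'\log(1/\delta')$. Since $\EX S_j^2=\EX(S_j')^2=1$, we also have
\[
\EX S_j^2\ind_{\Omega^c}=\EX(S_j')^2\ind_{\Omega^c}+\EX\big((S_j')^2-S_j^2\big)\ind_\Omega\le C\delta'\log(1/\delta').
\]
By Cauchy--Schwarz, the total error is at most $C\delta'\log(1/\delta')$. This is at most $\delta$ when $c'$ is small.
\end{proof}

\begin{lemma}\label{lem:ulln}
Let $X_1,\dots,X_N$ be independent random vectors of sub-Gaussian norm at most $\kappa$, where $\kappa\ge1$ and $N\ge3k$. Let $t\ge k\log(eN/k)$, and let $\cE$ be a union of at most $e^{5t}$ fixed subspaces of dimension at most $2k$. If $0<\delta<1$ and $N\ge C\kappa^4t/\delta^2$, then with probability at least $1-e^{-t}$,
\[
\Big|\frac1N\sum_{l=1}^N\big(\Phi(X_l)-\EX\Phi(X_l)\big)\Big|\le\delta
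\]
for all unit $r,s,v,v'\in\cE$ and all intervals $I,I'$.
\end{lemma}

\begin{proof}
Fix four of the subspaces. Fix $v,v'$ in $1/4$-nets of the unit spheres of the last two, and let $r,s$ range over the first two. Let $\Xi$ be the supremum of $|\sum_l(\Phi(X_l)-\EX\Phi(X_l))|$ over $r,s,I,I'$.

The indicator in \eqref{eq:test} is that of an intersection of at most four affine half-spaces, each with normal in a fixed subspace of dimension at most $2k$. On $N$ given points it takes at most $(eN/(2k+1))^{4(2k+1)}\le e^{12t}$ patterns. The variables $Y_l=\ip{X_l}v\ip{X_l}{v'}$ have sub-exponential norm at most $C\kappa^2$. Symmetrize with independent signs $\varsigma_l$, and sum over the patterns conditionally on the $X_l$. For $0<u\le c/\kappa^2$ this gives
\[
\EX e^{u\Xi}\le\EX\exp\Big(2u\sup\Big|\sum_l\varsigma_l\Phi(X_l)\Big|\Big)\le2e^{12t}\prod_l\EX\cosh(2uY_l)\le2\exp(12t+CNu^2\kappa^4).
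\]
Taking $u$ to be a small multiple of $\delta/\kappa^4$, we get $\PX(\Xi>N\delta/2)\le2\exp(12t-cN\delta^2/\kappa^4)$. Now take a union bound over the at most $e^{20t}9^{4k}$ choices of subspaces and net points. For fixed $r,s,I,I'$ the deviation is bilinear in $(v,v')$, so passing from the nets to the spheres costs a factor of at most two.
\end{proof}

\subsection{Induction over the layers}

\begin{proof}[Proof of Lemma \ref{lem:univ}]
Apply Lemma \ref{lem:std}(i) to $\sqrt{n_1}h_j$, conditionally on the other dithers, with $t=C\K_1$. This is possible because $\range(F)$ lies in at most $e^{\K_1}$ subspaces of dimension at most $k$. After a union bound over $j$, with probability at least $1-e^{-\K_1}$ the dithers are incoherent with constant $C\sqrt{\K_1/n_1}\le\eps$. Condition on such dithers.

Put $\omega=c_Bd^{-7}$ and $\delta=c_0\eps$, where $c_0$ is a small absolute constant. We prove the following by induction on $i$, with $C_2$ depending only on $\rho$:
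\begin{equation}\label{eq:flat}
\text{\eqref{eq:inner} holds at layers }2,\dots,i,\text{ and every }v\in\V_i\text{ is }\big(C_2\kappa\sqrt{\K_i/n_i},\ C_2\omega\big)\text{-flat}.
\end{equation}
Up to constants depending on $\rho$, $\delta$ is $d^{-4}$ and $\log(1/\delta)$ is $\log d$. So for large $C_B$ and small $c_B$, the flatness parameters in \eqref{eq:flat} satisfy the hypotheses of Lemma \ref{lem:clt}. We may also assume $\omega^2\log(1/\delta)\le\delta^3$.

\emph{The first layer.} Let $v=W_1\zeta$, or let $v=F(x)-F(y)$ and $\zeta=x-y$. In both cases $|v|\le|W_1'\zeta|+|E_1\zeta|$ and $\|\zeta\|\le\rho\|v\|$. So B.1 gives flatness. For $v=F(x)+th_j$, use in addition that $\|h_j\|_\infty=n_1^{-1/2}$ and $\|v\|^2\ge(1-\eps)(\|F(x)\|^2+t^2)$.

\emph{The inner R2WDC at layer $i\ge2$.} Condition on $W_1,\dots,W_{i-1}$ satisfying \eqref{eq:flat} at level $i-1$. Write $N=n_i$ and $W=W'+E$ for layer $i$, and let $X_l$ be the rows of $\sqrt{N/2}\,W'$. They are independent, with sub-Gaussian norm at most $C\kappa$. Apply Lemmas \ref{lem:count}, \ref{lem:clt} and \ref{lem:ulln}, the last with $t=\K_i$. With probability at least $1-e^{-\K_i}$,
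\begin{equation}\label{eq:compare}
\Big|\frac1N\sum_l\Phi(X_l)-\EX\Phi(Z)\Big|\le2\delta
\end{equation}
for all unit $r,s,v,v'\in\V_{i-1}$ and all intervals $I,I'$.

Taking $I=I'=(0,\infty)$ and using \eqref{eq:Q} gives \eqref{eq:inner} for $W'$, with constant $4\delta$. Taking $I=I'=\R$ and $v'=v$ gives $\|W'v\|\le2$. Next keep $I'=\R$ and $v'=v$, and put $U=2\sqrt{\log(1/\delta)}$. Take first $I=[-\delta,\delta]$, and then $r=v$ with $I=(U,\infty)$ or $(-\infty,-U)$. The Gaussian expectations are $O(\delta)$ in these cases, so
\begin{equation}\label{eq:slab}
\sum_{l:\,|\ip{X_l}r|\le\delta}(W'v)_l^2\le C\delta,\qquad\sum_{l:\,|\ip{X_l}v|>U}(W'v)_l^2\le C\delta.
\end{equation}

Let $\mathcal I$ be the set of neurons whose activation at $r$ or at $s$ changes when $W'$ is replaced by $W$. If neuron $l$ changes at $r$, then $|\ip{X_l}r|\le\delta$ or $|(Er)_l|\ge\delta\sqrt{2/N}$. The second alternative holds for at most $N\omega^2/\delta^2$ indices. The same applies to $s$. By \eqref{eq:slab},
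\[
\sum_{l\in\mathcal I}(W'v)_l^2\le C\delta+CU^2\omega^2/\delta^2\le C\delta,
\]
and likewise for $v'$. In $\ip{W_{+,r}v}{W_{+,s}v'}$, replacing $Wv,Wv'$ by $W'v,W'v'$ costs at most $C\omega$. Replacing the masks then costs at most $C\delta$, by Cauchy--Schwarz on $\mathcal I$. So \eqref{eq:inner} holds for $W$ with constant $C\delta\le\eps$.

\emph{Flatness at layer $i$.} Apply Lemma \ref{lem:std}(i) with $t=7\K_i$ to each of the $N\le e^{\K_i}$ rows. With probability at least $1-e^{-\K_i}$,
\begin{equation}\label{eq:sup}
\|W'v\|_\infty\le C\kappa\sqrt{\K_i/n_i}\,\|v\|\qquad(v\in\V_{i-1}).
\end{equation}
We claim that for each $\tilde v\in\V_i$ there is $v\in\V_{i-1}$ with $|\tilde v|\le|Wv|$ and $\|v\|\le3\|\tilde v\|$. If $\tilde v=\pm W_{+,r}v$ with $r\in H_{i-1}(\U)$ and $v\in\V_{i-1}$, this follows from \eqref{eq:inner}. The remaining case is $\tilde v=\relu(Wr)-\relu(Ws)$, with nonzero $r,s\in\range(G_{i-1})$. Take $v=r-s$. Then $\tilde v$ agrees with $Wv$ on the neurons active at both $r$ and $s$. Since $\angle(r,s)\le\pi/2$, \eqref{eq:inner} gives
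\[
\|\tilde v\|^2\ge\ip{W_{+,r}v}{W_{+,s}v}\ge\Big(\frac12-\frac1\pi-\eps\Big)\|v\|^2\ge\frac{\|v\|^2}{9}.
\]
This proves the claim. Now $|\tilde v|\le|W'v|+|Ev|$, so by \eqref{eq:sup} the vector $\tilde v$ is $(3C\kappa\sqrt{\K_i/n_i},3\omega)$-flat. These parameters do not involve those of the previous layer, so one constant $C_2$ serves for all $i$.

Each layer contributes failure probability at most $2e^{-\K_1}$, and the lemma follows.
\end{proof}

\section{Proof of Lemma \ref{lem:A}}\label{app:A}

Condition on the network, the dithers and $\eta$. The cubes of side $\eps/\sqrt k$ centered at the points of $\Gamma$ have disjoint interiors and lie in the ball of radius $6\rho^2$. Comparing volumes gives $|\Gamma|\le(C\rho^2/\eps)^k$. Also $T=O_\rho(\log d)$.

The set $\cS'$ is a union of at most $(|\Gamma|+1)T+|\Gamma|^2$ subspaces of dimension at most $2k$. By \eqref{eq:Klow}, the logarithm of this number is $O_\rho(k\log d)=O_\rho(\K_d/d)$. By Lemma \ref{lem:count}, a further $e^{5\K_d}$ such subspaces cover $\cS$. The vector $A^T\eta$ has sub-Gaussian norm at most $C\kappa_A\|\eta\|/\sqrt m$.

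Apply both parts of Lemma \ref{lem:std}, with $X=A^T\eta$. Use $t=C_\rho\K_d$ for $\cS$ and $t=C_\rho\K_d/d$ for $\cS'$. By A.3 this gives \eqref{eq:meas}. Each of the four events fails with probability at most $e^{-\K_d/d}\le d^{-8k}$.\qed

\section{Proof of Theorem \ref{thm:iid}}\label{app:iid}

Constants in this appendix depend only on $\beta$ and the law of $\xi$. Injectivity of a ReLU layer is governed by whether the rows in each closed half-space span $\R^k$ \cite{puthawala}. We first show that balance implies a quantitative form of this property, uniformly in $k$.

\begin{lemma}\label{lem:small}
Let $\xi$ be balanced with $\EX\xi^4<\infty$, and let $w\in\R^k$ have entries that are independent copies of $\xi$. There is $c_3>0$, independent of $k$, such that for every $x\in\R^k$ and every unit $z\in\R^k$,
\[
\PX\big(\ip wx\ge0,\ |\ip wz|\ge c_3\big)\ge c_3.
\]
\end{lemma}

\begin{proof}
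For unit $x$, the variable $S=\ip wx$ has $\EX S^4\le M:=\max\{3,\EX\xi^4\}$. By H\"older's inequality,
\[
M^{-1/2}\le\EX|S|=2\EX S_+\le2\,\PX(S>0)^{1/2}.
\]
So $\PX(\ip wx\ge0)\ge\pi_0:=1/(4M)$ for every $x$, in every dimension.

Choose $a>0$ with $\PX(\xi\ge a)\ge a$ and $\PX(\xi\le-a)\ge a$, and let $\delta\le1/2$ be a small constant. Order the coordinates so that $|z_1|\ge|z_2|\ge\cdots$. Let $w',x',z'$ be obtained by deleting the first coordinate.

\emph{Case 1: $\|z'\|\le\delta$.} Then $|z_1|\ge1/2$. With probability at least $a$, we have $w_1x_1\ge0$ and $|w_1|\ge a$. Independently, with probability at least $\pi_0-16\delta^2/a^2\ge\pi_0/2$, we have $\ip{w'}{x'}\ge0$ and $|\ip{w'}{z'}|\le a/4$. On both events, $\ip wx\ge0$ and $|\ip wz|\ge a/4$.

\emph{Case 2: $\|z'\|>\delta$ and $|z_2|\le\delta^2$.} By the Berry--Esseen theorem, $\ip{w'}{z'}/\|z'\|$ is within Kolmogorov distance $C\delta$ of a standard normal. Conditioning on $w_1$, we get $\PX(|\ip wz|\le\delta^2)\le C\delta\le\pi_0/2$. So $\ip wx\ge0$ and $|\ip wz|>\delta^2$ with probability at least $\pi_0/2$.

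\emph{Case 3: $|z_1|\ge|z_2|>\delta^2$.} Exchange the first two coordinates if necessary, so that $|x_1|\ge|x_2|$. We still have $|z_2|>\delta^2$. Write $x_j=s_j|x_j|$ with $s_j\in\{\pm1\}$. We claim that there is $t\ge0$, depending only on the law and the two signs, such that $\PX(s_1\xi\ge t)>0$ and the restriction of the law of $s_2\xi$ to $[-t,\infty)$ has at least two support points.

Since \eqref{eq:bal} is invariant under $\xi\mapsto-\xi$, it suffices to check the claim for $s_1=1$. If $s_2=-1$, let $t$ be a median of $\xi$ conditioned on $\xi>0$. Then $[t,\infty)$, $(0,t]$ and $(-\infty,0)$ all carry mass, as required. If $s_2=1$ and the restriction of the law to $[0,\infty)$ has two support points, take $t=0$. Otherwise this restriction is a single atom at some $t>0$. In that case the first inequality in \eqref{eq:bal} forces $\PX(-t\le\xi<0)>0$. The claim follows.

Hence there are a constant $a'>0$ and sets $B_1,B_2\subset[-t,\infty)$ at distance at least $a'$, such that each of the events $s_1\xi\ge t$, $s_2\xi\in B_1$ and $s_2\xi\in B_2$ has probability at least $a'$. With probability at least $a'\pi_0$, we have $s_1w_1\ge t$ and $\sum_{j\ge3}w_jx_j\ge0$. Condition on such values of the coordinates other than $w_2$. Whenever $s_2w_2\in B_1\cup B_2$,
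\[
\ip wx\ge t|x_1|-t|x_2|\ge0.
\]
The values of $s_2w_2$ for which $|\ip wz|<a'\delta^2/2$ form an interval of length less than $a'$. This interval misses $B_1$ or $B_2$. So with conditional probability at least $a'$, both $\ip wx\ge0$ and $|\ip wz|\ge a'\delta^2/2$.
\end{proof}

\begin{lemma}\label{lem:first}
Let $\xi$ be as in Lemma \ref{lem:small}, and let the entries of $W_1$ be independent copies of $\sqrt{2/n_1}\,\xi$. If $n_1\ge Ck$, then with probability at least $1-e^{-cn_1}$ we have $\|F(x)-F(y)\|\ge c_4\|x-y\|$ for all $x,y$, where $c_4=c_3^{3/2}/2$.
\end{lemma}

\begin{proof}
The sets of vectors $w$ appearing in Lemma \ref{lem:small} are Boolean combinations of three half-spaces. They form a class of VC dimension $O(k)$. The expected maximal difference between their empirical and true probabilities is therefore $O(\sqrt{k/n_1})$ \cite[Theorem 8.3.23]{vershynin}. By the bounded differences inequality, with the stated probability each of these sets contains at least $c_3n_1/2$ rows of $\sqrt{n_1/2}\,W_1$.

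For real $u,u'$ with $u+u'\ge0$ we have $|\relu(u)-\relu(u')|\ge|u-u'|/2$. For $x\ne y$, use the set associated with $x+y$ and $(x-y)/\|x-y\|$. This gives
\[
\|F(x)-F(y)\|^2\ge\frac2{n_1}\cdot\frac{c_3n_1}2\cdot\frac{c_3^2\|x-y\|^2}4.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iid}]
(a) Set $\rho=\max\{3,1/c_4\}$. This fixes $c_B\le1$ and $C_B$. In case (i), take $W_i'=W_i$ and $E_i=0$, and let $\kappa$ be a large absolute multiple of the sub-Gaussian norm of $\xi$.

In case (ii) we truncate. For large $U$, put
\[
\xi_U=\xi\ind_{|\xi|\le U}-\EX\big[\xi\ind_{|\xi|\le U}\big],\qquad\chi=\xi_U/\|\xi_U\|_{L^2}.
\]
We have $\|\xi-\xi_U\|_{L^4}\le CU^{-\beta/4}$, and so $|1-\|\xi_U\|_{L^2}|\le CU^{-\beta/4}$. It follows that $|\chi|\le4U$ and $\|\xi-\chi\|_{L^4}\le CU^{-\beta/4}$. Apply the decomposition $\xi=\chi+(\xi-\chi)$ entrywise to write $W_i=W_i'+E_i$, and let $\kappa$ be a large absolute multiple of $U$.

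Lata{\l}a's theorem \cite{latala} states that a matrix $Y$ with independent centered entries satisfies
\[
\EX\|Y\|\le C\Big[\max_j\Big(\sum_l\EX Y_{jl}^2\Big)^{1/2}+\max_l\Big(\sum_j\EX Y_{jl}^2\Big)^{1/2}+\Big(\sum_{j,l}\EX Y_{jl}^4\Big)^{1/4}\Big].
\]
Thus $\EX\|E_i\|\le C\sqrt R\,U^{-\beta/4}$. Choose $U=C(d^8\sqrt R/\delta_0)^{4/\beta}$ with $C$ large. By Markov's inequality, with probability at least $1-\delta_0$ we have $\|E_i\|\le c_Bd^{-7}$ for all $i$. For $i\ge2$, replace $E_i$ by zero whenever this bound fails. This preserves independence between layers and leaves $G$ unchanged on the good event.

In both cases B.2 holds, and the assumed widths give B.3. It remains to check B.1. Apply Lemma \ref{lem:std} with $\cE=\R^k$ and $t=2\K_1$, using part (i) for each row of $W_1'$ and part (ii) for $W_1'/\sqrt2$. With probability at least $1-2e^{-\K_1}$, the rows of $W_1'$ have norm at most $\kappa\sqrt{\K_1/n_1}$ and $\|W_1'\|\le2$. Together with $\|E_1\|\le1$ and Lemma \ref{lem:first}, this gives B.1, with additional failure probability at most $3e^{-\K_1}$ in total.

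Condition on $W_1$ and apply Theorem \ref{thm:main}. Since $d^{-5k}+3d^{-8k}\le d^{-k}$, part (a) follows.

(b) Suppose that $\PX(\xi+\xi'\ge0,\ \xi\ne\xi')=0$, and let $x=e_1+e_2$. Almost surely, each row $w$ of $W_1$ satisfies $w_1=w_2$ or $w_1+w_2<0$. Consider the inputs $x+t(e_1-e_2)$. For rows of the first kind, the preactivation does not depend on $t$. The finitely many rows of the second kind stay inactive for small $|t|$. So $F$, and therefore $G$, is constant on a segment through $x$. If the second probability in \eqref{eq:bal} vanishes, the same argument applies at $-x$.
\end{proof}

\end{document}
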